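\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\stitle}[1]{\par\vspace{1.5ex}\noindent{\bf #1}}
\newcommand{\eetitle}[1]{\par\vspace{0.8ex}\noindent{\em\underline{#1}}}
\newcommand{\DS}{\mathsf{DS}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hD}{\hat D}
\newcommand{\hW}{\hat W}

\begin{document}

\title{Maintaining Near-Optimal Skyline Explanations in Polylogarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A skyline explanation interprets an output of a graph neural network by $k$ subgraphs that trade off several explainability measures. Qiu, Che, Khan and Wu maintain one over a stream of verified subgraphs, and state a ratio of $1/4$ for the number of subgraphs it dominates. This paper shows that the best ratios known offline can be maintained at every moment of the stream, in polylogarithmic amortized time per subgraph.
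(1) For any fixed number of measures and any $\delta>0$, we maintain ratio $1-1/e-\delta$ deterministically.
(2) For three measures, we maintain ratio $1-\delta$ with high probability.
(3) The size $k$ and the Pareto tolerance $\epsilon$ do not affect the update time and may be chosen at request time. A request takes time nearly linear in $k$. Requiring an $\epsilon$-Pareto set needs $k\ge m_\epsilon$ and multiplies the ratios by $1-m_\epsilon/k$, where $m_\epsilon$ is independent of the stream length.
(4) We prove that a restriction and a loss of this form are unavoidable, and give a conditional lower bound for streams with deletions.
\end{abstract}

\section{Introduction}

An output of a graph neural network (GNN) is commonly explained by a subgraph of its input. Such subgraphs are scored by fidelity, conciseness and other measures, which often disagree. Qiu, Che, Khan and Wu~\cite{qiu} therefore ask for $k$ subgraphs that approximate the Pareto frontier within a factor $1+\epsilon$ and together dominate as many subgraphs as possible.

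Their explainer verifies candidates one by one and can be asked for its current answer at any time. Their main result~\cite[Theorem~3]{qiu} states a $(\frac14,\epsilon)$-approximation relative to the verified candidates. The constant comes from a swapping rule for online maximum coverage~\cite{ausiello}, where each set is fixed on arrival. Here, however, the set dominated by a subgraph keeps growing after that subgraph has arrived.

\begin{example}\label{exa}
Take two measures, and let the first $k+1$ subgraphs have scores $(i,k+2-i)$, up to scaling. An explainer that holds $k$ of them drops one, say the $i$-th. Next come many pairwise incomparable subgraphs with scores in the square $(i-1,i)\times(k+1-i,k+2-i)$. Only the dropped subgraph dominates any of them. So a deterministic explainer that never readmits a candidate has ratio $0$.
\end{example}

One can instead rerun an offline algorithm at each request, but this reads all $n$ candidates every time. One can also maintain the dominance relation explicitly, but it may have $\Theta(n^2)$ pairs. Can offline quality be available at all times, at a cost that is nearly constant per candidate? We show that it can.

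\stitle{Contributions.} Our results are as follows.

\noindent(1) \emph{Any Number of Measures.} We maintain ratio $1-1/e-\delta$ in polylogarithmic amortized time (Theorem~\ref{main}(1)). The main tool tracks the marginal gains of all candidates while they both rise and fall. It spends a small part of the budget on \emph{guards}, which bound the total fluctuation of these gains.

\noindent(2) \emph{Three Measures.} For three measures, the main experimental setting of~\cite{qiu}, the problem is NP-hard. We maintain ratio $1-\delta$, again in polylogarithmic amortized time (Theorem~\ref{main}(2)). To do so, we recompute a near-optimal answer in time nearly linear in $k$, without reading most candidates.

\noindent(3) \emph{Limits.} An $\epsilon$-Pareto set of size $k$ need not exist, so the theorem of~\cite{qiu} cannot hold for every $k$. We determine the necessary correction, up to a constant factor in $m_\epsilon$. We also show why our results are confined to insertions, and the ratio $1-\delta$ to three measures (Theorem~\ref{limits}).

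\stitle{Related Work.} Three lines of work are relevant.

\eetitle{Offline selection}. Lin et al.~\cite{lin} introduced the problem of choosing $k$ skyline points that dominate the most points. They gave an exact algorithm in the plane, NP-hardness from dimension three on, and the greedy ratio $1-1/e$. In dimension three, the local search of Chaplick et al.~\cite{chaplick} gives ratio $1-\delta$ in time $n^{\poly(1/\delta)}$. In dimension four, Bhore, Chan and Manurangsi~\cite[Table~2]{bhore} list $1-1/e$ as the best known polynomial-time ratio for orthants. Ratio $1-\delta$ is available there in time exponential in $k$~\cite{bkl,bhore}.

\eetitle{Online and incremental coverage}. For a fixed submodular objective, online algorithms with free disposal improve on $1/4$~\cite{free}. Closest to our work, Peng~\cite{peng} and Chen and Peng~\cite{chenpeng} maintain ratio $1-1/e-\delta$ under insertions, and we use their threshold rule. The first work pays for each incidence, which is quadratic here. The second assumes that values of existing sets do not change. We know of no earlier algorithm that maintains dominance power with either of our ratios in polylogarithmic time.

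\eetitle{Techniques}. The grid for $\epsilon$-Pareto sets comes from~\cite{py,herzel}. Lazily published counters on range trees appear in range thresholding~\cite{qiao}, and our guards form a net in the sense of~\cite{hw}. Element sampling is standard for coverage~\cite{mv}. Selecting representatives in rounds, by their traces on a growing set, follows an idea of~\cite{bkl}. Replacing a set by one from a large pool is used in~\cite{sf}. Other tools are stated where they are used.

\section{Graphs and GNN Explanation}

We follow the setting of~\cite{qiu}.

\stitle{Explanatory Subgraphs.} Fix a graph $G$, an $L$-layer GNN $\mathcal M$ and a test node $v_t$ with $L$-hop subgraph $G^L(v_t)$. A subgraph is \emph{explanatory} if it alone reproduces the output at $v_t$, or if removing it changes that output. A generator, such as the onion peeling of~\cite{qiu}, supplies one verified subgraph per \emph{step}. Let $\zeta'$ be the set supplied so far, and $n=|\zeta'|$. The generator is arbitrary and may react to earlier answers.

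\stitle{Measures and Dominance.} There are $d=|\Phi|$ measures, all to be maximized. Each has a known range $[\phi_l,\phi_u]\subseteq(0,1]$, and $r_\Phi$ is the largest ratio $\phi_u/\phi_l$. We view a subgraph as the point given by its scores, and allow equal points.

Write $x\prec c$ if $x_j\le c_j$ for all $j$, with at least one strict inequality. Write $x\preceq_\epsilon c$ if $x_j\le(1+\epsilon)c_j$ for all $j$, and $x_j\le c_j$ for some $j$. We call a point a \emph{candidate} when it may be selected, and an \emph{element} when it is being counted.

\stitle{Model.} We use the real RAM and treat $d$ as a constant. Range trees with the logarithmic method~\cite{bs} support insertions, priority changes and maximum-priority queries in boxes. Updates take amortized time $\log^{O(d)}n$, and queries take worst-case time $\log^{O(d)}n$.

\section{Anytime Skyline Explanations}

\subsection{Requests and Their Quality}

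Let $D(c)=\{x\in\zeta':x\prec c\}$ and $D(S)=\bigcup_{c\in S}D(c)$. Other set-valued maps are extended to sets in the same way. The \emph{dominance power} of $S$ is $\DS(S)=|D(S)|$, and
\[
\opt(k)=\max\{\DS(S):S\subseteq\zeta',\ |S|\le k\}.
\]
Neither quantity decreases as the stream proceeds.

A \emph{$(\zeta',\epsilon)$-explanation} is a set $S\subseteq\zeta'$ of at most $k$ points such that each $x\in\zeta'$ has some $c\in S$ with $x\preceq_\epsilon c$. An \emph{$(\alpha,\epsilon)$-approximation} returns one with $\DS(S)\ge\alpha\,\opt(k)$. A \emph{plain request} specifies only $k$ and omits the $\epsilon$-Pareto condition. We write
\[
m_\epsilon=(\lfloor\log_{1+\epsilon}r_\Phi\rfloor+1)^{d-1}.
\]

We will use \emph{trimming}. Given at most $k$ sets and $k'\le k$, assign each covered element to one set containing it, and keep the $k'$ sets that receive the most. This retains a $k'/k$ fraction of the union. In particular, $\opt(k')\ge\frac{k'}{k}\opt(k)$.

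\subsection{Computational Complexity}

We first delimit what can be guaranteed for general measures.

\begin{theorem}\label{limits}
(a) Let $d\ge2$, $q,k\ge1$, $\epsilon>0$ and $m=q^{d-1}$. There is an instance with $m_\epsilon\le(2d+1)^{d-1}m$ and $\opt(k)=k$ such that no $(\zeta',\epsilon)$-explanation exists if $k<m$, and each one has dominance power at most $(1-m/k)\opt(k)$ if $k\ge m$.

(b) For $d\ge4$ and some $\delta_0>0$, answering a plain request with ratio $1-\delta_0$ is NP-hard.

(c) Let $d\ge4$ and $\xi>0$, and allow deletions. Under the OMv conjecture, no algorithm with amortized time $O(n^{1/2-\xi})$ per operation answers plain requests for $k=1$ with ratio above $1/2$.
\end{theorem}

\begin{proof}
(a) We give the logarithms of the scores to base $1+\epsilon$, up to translation. For $a\in\{0,\dots,q-1\}^{d-1}$ take
$u_a=(2a_1,\dots,2a_{d-1},-2\sum_j a_j)$.
Let $u^*$ be the one with all $a_j=q-1$. For $1\le i\le k$ add
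\[
c^i=u^*+\tfrac ik e_1-(2+\tfrac ik)e_d,\qquad x^i=c^i-\tfrac1{2k}(e_1+e_d),
\]
where $e_j$ are the unit vectors. Each coordinate fits in a range of length $2dq$, which gives the bound on $m_\epsilon$. Every other point is lower than $u_a$ by at least $2$ in some coordinate. Hence every explanation contains all $m$ points $u_a$. The only dominance relations are $x^i\prec c^i$, and the claim follows.

(b) Maximum coverage of points by rectangles in the plane is APX-hard~\cite[Theorem~5.2]{bkl}. We may assume that the rectangles are nondegenerate and that none contains another. Map a point $(x,y)$ to $(x,-x,y,-y)$, and a rectangle $[a,b]\times[a',b']$ to $(b,-a,b',-a')$. Dominance is then exactly incidence. Increasing maps bring the scores into $(0,1]$.

(c) The conjecture implies the following~\cite{omv}. Given an $s\times s$ Boolean matrix $H$ and then $s$ pairs $(u,v)$ online, the Boolean products $u^\top Hv$ cannot be computed in total time $s^{3-\Omega(1)}$.

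Insert $(i,-i,j,-j)$ whenever $H_{ij}=1$. For a pair $(u,v)$, insert $(i,-i,-2s,-2s)$ whenever $u_i=1$, and $(-2s,-2s,j,-j)$ whenever $v_j=1$. Make a request, and delete the points inserted for this pair. We have $\opt(1)=2$ if $u^\top Hv=1$, and $\opt(1)\le1$ otherwise. So the returned point determines the product. This uses $O(s^2)$ operations on $O(s^2)$ points, hence time $O(s^{3-2\xi})$.
\end{proof}

\section{Maintaining Skyline Explanations}

\subsection{Approximating Skyline Explanations at Any Time}

Our main result is the following.

\begin{theorem}\label{main}
Fix $d$ and $\delta\in(0,\frac12)$. There is an algorithm that reads the stream of verified subgraphs and, after any step, answers any request $(k,\epsilon)$ with $k\ge m_\epsilon$ in time $k\log^{O(d)}n$. The answer is a $(\zeta',\epsilon)$-explanation $S$ that consists of Pareto-optimal subgraphs and satisfies
\[
\DS(S)\ge\alpha\,(1-m_\epsilon/k)\,\opt(k).
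\]
Plain requests are answered for every $k\ge1$, in the same time, with $\DS(S)\ge\alpha\,\opt(k)$. The parameters are as follows.

(1) For every $d$, one can take $\alpha=1-1/e-\delta$. The algorithm is deterministic and takes amortized time $\delta^{-4}\log^{O(d)}n$ per step.

(2) For $d\le3$ and any $\eta\in(0,\frac12)$, one can take $\alpha=1-\delta$, with amortized time $2^{\poly(1/\delta)}\log^{O(1)}(n/\eta)$ per step. With probability at least $1-\eta$, the guarantee holds for all steps and all requests simultaneously.
\end{theorem}

Thus for $k\ge m_\epsilon/\delta$ we obtain a $(1-1/e-2\delta,\epsilon)$-approximation in general, and a $(1-2\delta,\epsilon)$-approximation for three measures. For small $\delta$, both ratios exceed $1/4$ already at $k=2m_\epsilon$. The verification cost $O(nL|G^L(v_t)|)$ of~\cite{qiu} is unchanged. The maintenance cost is $n$ times a polylogarithm of $n$, in place of $n$ times a function of $\epsilon$ and $r_\Phi$.

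The proof reduces maintenance to threshold tests. Consider a stream of at most $N$ points, and integers $1\le k,W\le N$. A \emph{$\beta$-tester for $(k,W)$} reads the stream and may at some step \emph{accept} with a set $S$, after which it halts. We require:
\begin{itemize}
\item[(T1)] an accepted set has $|S|\le k$ and $\DS(S)\ge\beta W$;
\item[(T2)] if it has not accepted by the end of a step, then $\opt(k)<W$ at that step.
\end{itemize}
From now on $\delta\le1/10$; we rescale $\delta$ at the end.

\stitle{Algorithm.} Start with $N=2$. Whenever $n$ exceeds $N$, double $N$ and replay the stream from the beginning. Let $I$ be the set of integers $\lceil(1+\delta)^j\rceil\le N$, for $j\ge0$. Run a $\beta$-tester for each $(k',W)\in I^2$. For each $k'$, keep the accepted set $S_{k'}$ with the largest $W$, or $\emptyset$ if there is none. Also keep all points in range trees. A request $(k,\epsilon)$ is served as follows.

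\noindent(1) Cut the range of each of the first $d-1$ measures at the values $\phi_l(1+\epsilon)^i$. This gives at most $m_\epsilon$ columns. From each nonempty column, take a point with the largest last coordinate.

\noindent(2) If $k>m_\epsilon$, add $S_{k'}$ for the largest $k'\in I$ with $k'\le k-m_\epsilon$.

\noindent(3) Replace each selected $c$ by a lexicographically largest point among those that are at least $c$ in every coordinate.

For a plain request, skip (1) and read $m_\epsilon$ as $0$.

\begin{lemma}\label{reduction}
This algorithm meets the guarantees on answers and request time in Theorem~\ref{main}, with $\alpha=(1-\delta)^2\beta$. It runs $O(\delta^{-2}\log^2N)$ testers for each $N$.
\end{lemma}

\begin{proof}
Each point is $\epsilon$-dominated by the point taken from its column. Step (3) preserves this property and does not reduce dominance power. Its output is Pareto-optimal, since a dominating point would lie in the same orthant and be lexicographically larger. In all, $O(k)$ range queries are made.

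For each integer $z\in[1,N]$, the set $I$ meets $[(1-\delta)z,z]$. Apply this to $z=\opt(k')$, if that is positive. By (T2), (T1) and monotonicity in time, $\DS(S_{k'})\ge(1-\delta)\beta\,\opt(k')$. Apply it also to $z=\min\{k-m_\epsilon,N\}$. Trimming gives
$\opt(k')\ge(1-\delta)\opt(k-m_\epsilon)\ge(1-\delta)(1-m_\epsilon/k)\opt(k)$.
\end{proof}

The values of $N$ sum to $O(n)$. It therefore suffices to build testers whose total time is nearly linear in $N$.

\subsection{Tracking Marginal Gains}

\eetitle{Auxiliary structures}. We first store the dominance relation compactly.

\begin{lemma}\label{biclique}
For some $\Lambda=O(\log^{d+1}N)$, one can maintain pairs $(X_v,C_v)$ of growing sets in total time $O(N\Lambda)$, with two properties. After each arrival, the products $X_v\times C_v$ partition $\{(x,c):x\prec c\}$. Each point joins at most $\Lambda$ of the sets over the whole stream.
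\end{lemma}

\begin{proof}
When a dyadic interval of arrival times is complete, build a static range tree on its points. Each point lies in $O(\log^dN)$ canonical subsets of this tree. The points in any box form a disjoint union of $O(\log^dN)$ canonical subsets. For each canonical subset $Q$, create the pairs $(Q,\emptyset)$ and $(\emptyset,Q)$.

When $p$ arrives, split the earlier times into $O(\log N)$ dyadic intervals. The region $\{x:x\prec p\}$ is a disjoint union of $d$ boxes, so the earlier points in it split into $O(\log^{d+1}N)$ canonical subsets $Q$. Add $p$ to the second set of each corresponding pair $(Q,\cdot)$. Treat the points that dominate $p$ symmetrically. Each relation is recorded exactly once, when its later point arrives.
\end{proof}

To allow sampling later, let each point be \emph{marked} or not on arrival. Let $\hD(c)$ be the marked part of $D(c)$, and let $g(S)=|\hD(S)|$. Unmarked points remain candidates.

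A \emph{tracker} maintains a growing set $A$ of candidates, initially empty, to which its user may add members. A marked element is \emph{residual} if it lies outside $\hD(A)$. Write
\[
R(c)=\hD(c)\setminus\hD(A).
\]
A single arrival can raise every $|R(c)|$, and a single addition to $A$ can lower every one. The next lemma limits how often this can happen.

\begin{lemma}\label{tracker}
Given $h>0$ and $\sigma\ge0$, there is a deterministic tracker that itself adds fewer than $h$ members to $A$, called guards. It maintains $g(A)$ and a priority queue of estimates $\tilde r(c)$, each within $\sigma$ of $|R(c)|$. It lists $R(c)$ in time $O(\Lambda+|R(c)|)$.

Suppose that $g(A)\le F$ and $\max_c|R(c)|\le\tau$ at the end of every step except possibly the last. Then the total number of changes to estimates is
\[
O\Big(N\Lambda+N\,\frac{\tau+F\Lambda^2/h}{\max\{1,\sigma/\Lambda\}}\Big),
\]
and the total maintenance time is $O(\log N)$ times this bound.
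\end{lemma}

\begin{proof}
Let $\Delta=N\Lambda/h$. When $|C_v|$ first exceeds $\Delta$, add a member of $C_v$ to $A$ as a guard. Since $\sum_v|C_v|\le N\Lambda$, there are fewer than $h$ guards.

Call $v$ \emph{closed} once $C_v$ meets $A$. Then $\hD(A)$ consists of the marked elements of the sets $X_v$ with $v$ closed. For each $v$, keep a linked list of the residual elements of $X_v$ and its length $w_v$. Each $v$ closes at most once, and each element leaves its at most $\Lambda$ lists at most once. So the lists and $g(A)$ cost $O(N\Lambda)$ time in total. The set $R(c)$ is the disjoint union of the lists with $c\in C_v$.

Each $v$ has a published value $\tilde w_v$, initially equal to $w_v$, and $\tilde r(c)=\sum_{v:c\in C_v}\tilde w_v$. A \emph{checkpoint} occurs after an arrival and its guards have been processed, and after each addition by the user. At a checkpoint we inspect the counters that have changed. If $|w_v-\tilde w_v|>\sigma/\Lambda$, we publish $w_v$ and update the estimates of all members of $C_v$. The error of each estimate is then at most $\sigma$.

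Call $(x,c)$ \emph{live} at a checkpoint if $x\in R(c)$. Each pair is live during at most one interval of checkpoints. We bound the number $\ell$ of pairs that are ever live. While $x$ is residual, no $v$ with $x\in X_v$ is closed, so at most $\Lambda\Delta$ candidates dominate $x$. Hence the elements covered before the last step account for at most $F\Lambda\Delta$ pairs. Any other pair that is ever live is live at the end of the preceding step, or involves the last arrival. Thus
\[
\ell\le F\Lambda\Delta+N\tau+N .
\]

Consider a publication at $v$ and a member $c\in C_v$. If it is the first publication since $c$ joined $C_v$, charge the update to that membership. Otherwise $w_v$ has changed by at least $\max\{1,\sigma/\Lambda\}$ since the previous publication. So at least that many pairs $(x,c)$ with $x\in X_v$ have started or stopped being live in between. Each pair belongs to a single $v$ and has at most two such events. The number of changes to estimates is therefore $O(N\Lambda)+2\ell/\max\{1,\sigma/\Lambda\}$.
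\end{proof}

\subsection{A Tester for Any Number of Measures}

\eetitle{Procedure}. Mark every point, and run a tracker with $h=\delta k$ and $\sigma=\delta W/k$. Let $\beta=1-1/e-3\delta$. After each arrival, repeat the following. If $g(A)\ge\beta W$, accept with $A$. Otherwise, if some $c$ has
\[
\tilde r(c)\ge(W-g(A))/k-\sigma,
\]
add it to $A$. If there is no such $c$, end the step.

\begin{lemma}\label{greedy}
This is a $\beta$-tester with total time $O(\delta^{-2}N\Lambda^3\log N)$.
\end{lemma}

\begin{proof}
Consider the gap $(1-2\delta)W-g(A)$. Each addition by the procedure gains at least $(W-g(A))/k-2\sigma$, which is a $1/k$ fraction of the gap. Arrivals and guards do not increase the gap. After $k-\lfloor\delta k\rfloor$ additions the gap is at most $e^{-(1-\delta)}W\le(1/e+\delta)W$, so the procedure accepts. There are at most $\lfloor\delta k\rfloor$ guards, which proves (T1).

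If a step ends without acceptance, then $|R(c)|<(W-g(A))/k$ for all $c$. Any $k$ candidates therefore dominate fewer than $W$ points, which is (T2). The time bound is Lemma~\ref{tracker} with $F=W$ and $\tau=W/k$.
\end{proof}

Lemmas~\ref{reduction} and~\ref{greedy}, with $\delta$ divided by $5$, prove Theorem~\ref{main}(1).

\section{Near-Optimal Explanations for Three Measures}

We now build a $(1-5\delta)$-tester for $d=3$. Smaller $d$ is handled by repeating a measure. The tester keeps all residual sets small. It then recomputes a solution only at intervals proportional to $k$, or when $g(A)$ jumps, and each recomputation takes time nearly linear in $k$.

\subsection{The Tester}

\eetitle{Sampling}. Mark each point independently with probability
\[
p=\min\Big\{1,\frac{3(k+4)\ln(2N/\eta)}{\delta^2W}\Big\}.
\]
Fix a stream. We claim that with probability at least $1-\eta/(2N)^3$, at all steps and for all $S$ with $|S|\le k$,
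\begin{equation}\label{sample}
|g(S)-p\,\DS(S)|\le\delta p\max\{W,\DS(S)\}.
\end{equation}
This is trivial if $p=1$. Otherwise, by the Chernoff bound, each of the at most $N(2N)^k$ inequalities fails with probability at most $2e^{-\delta^2pW/3}=2(\eta/2N)^{k+4}$. Set
\[
\hW=pW,\quad \tau=\lfloor\hW/(\delta k)\rfloor,\quad \gamma=1/\lceil12/\delta^2\rceil .
\]
Then $\tau=O(\delta^{-3}\log(N/\eta))$ and $12\gamma\tau k\le\delta\hW$. If $\tau\ge1$, then also $\hW\le2\delta k\tau\le k\tau$.

\eetitle{Outline}. All trackers are exact ($\sigma=0$) and use the same marks. The main tracker has $h=\delta k$, and $A$ and $R$ always refer to it. If $\tau\ge1$, there are $1/\gamma$ further trackers with $h=k$. Their sets $B_1,\dots,B_{1/\gamma}$ are called \emph{pools}. Each step has three stages.

\noindent(1) \emph{Absorb.} While $g(A)<\hW$ and some $c$ has $|R(c)|>\tau$, add $c$ to $A$. If now $g(A)\ge\hW$, accept with $A$.

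\noindent(2) \emph{Fill.} For each pool $B_j$ that is not full, keep adding candidates $c$ with $|\hD(c)\setminus\hD(B_j)|\ge j\gamma\tau$, as long as one exists. The pool becomes \emph{full}, and its tracker halts, as soon as it has received $2k/\gamma$ such additions in total.

\noindent(3) \emph{Recompute.} This stage runs if, since its last run, more than $\gamma k$ points have arrived or $g(A)$ has grown by more than $\gamma\tau k$. The empty stream counts as its first run. Compute the set $S$ of Lemma~\ref{solve} below, or $S=\emptyset$ if $\tau=0$. If $g(A)+|R(S)|\ge(1-2\delta)\hW$, trim $S$ to $k-|A|$ members with respect to the sets $R(c)$, and accept with $A\cup S$.

\begin{lemma}\label{solve}
Let $\tau\ge1$. In stage (3), one can compute in time $2^{\poly(1/\gamma)}k(\tau\log N)^{O(1)}$ a set $S$ of at most $k$ candidates with
\[
|R(S)|\ge\max_{|O|\le k}|R(O)|-9\gamma\tau k.
\]
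\end{lemma}

The next two subsections prove this lemma.

\subsection{Extracting Representative Candidates}

\eetitle{Breaking ties}. Give each point a candidate copy and an element copy. For $j=1,2,3$, order all copies by coordinate $j$, then lexicographically by score vector, then with candidate copies first, and finally by arrival time. Then $x\prec c$ holds exactly when the element copy of $x$ precedes the candidate copy of $c$ in all three orders. We use these strict orders as coordinates. A range tree stores the candidates with priorities $|R(c)|$, which the main tracker keeps current.

\eetitle{The pools}. Let $j$ be the largest index of a full pool, or $0$ if there is none. Set $\mu=j\gamma\tau$ and $K_0=B_j\cup B_{j+1}$, where nonexistent pools are empty. Then $|K_0|\le6k/\gamma$, and two properties hold.
\begin{itemize}
\item[(P1)] Every $c$ has $|R(c)\setminus R(K_0)|\le\mu+\gamma\tau$.
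\item[(P2)] If $\mu>0$ and $|Y|\le k\tau$, some $c\in K_0$ has $|R(c)\setminus Y|\ge\mu-\gamma\tau$.
\end{itemize}
For (P1), either $\mu=\tau$, or $B_{j+1}$ is not full and no candidate meets its threshold. For (P2), the $2k/\gamma$ additions to $B_j$ contributed pairwise disjoint sets of at least $\mu$ elements each. As $|Y\cup\hD(A)|\le2k\tau$, one of these sets meets $Y\cup\hD(A)$ in at most $\gamma\tau$ elements.

\eetitle{Grouping candidates}. We group candidates by boxes, so that a group can be searched without being read.

\begin{lemma}\label{boxes}
There is an absolute integer constant $a$ with the following property. For any set $U$ of residual elements, there are at most $a(1+|U|/\tau)/\gamma^3$ boxes that together contain all candidates, such that any $c,c'$ in a common box satisfy
\[
|(R(c)\triangle R(c'))\cap U|\le\gamma\tau.
\]
They can be computed in time $(|U|+\tau)\gamma^{-3}\log^{O(1)}N$.
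\end{lemma}

\begin{proof}
We use a shallow cutting for three-dimensional dominance~\cite{at}. This is a family of $O(1+|U|/\tau)$ lower orthants, each containing $O(\tau)$ points of $U$, that covers every location dominating at most $\tau$ points of $U$. It is computed deterministically in time $O(|U|\log|U|)$. By stage (1), it covers all candidates.

List the points of $U$ in each orthant by range reporting. Along each axis, cut the orthant at every $\lceil\gamma\tau/3\rceil$-th point of its list. This gives $O(\gamma^{-3})$ boxes per orthant. Let $c,c'$ lie in one box. A point of $U$ below exactly one of them is on the list, and lies strictly between them along some axis. There are at most $\gamma\tau/3$ such points per axis.
\end{proof}

\eetitle{Procedure}. Let $T=3a/\gamma^4$. For $i=0,\dots,T-1$, compute the boxes for $U_i=R(K_i)$. From each box that contains a candidate, retrieve one with maximum $|R(c)|$. Add these to $K_i$ to obtain $K_{i+1}$.

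Since $|U_i|\le\tau|K_i|$, we have $1+|K_{i+1}|\le(1+a/\gamma^3)(1+|K_i|)$. Hence $|K_T|\le\Gamma k$, where
\[
\Gamma=(7/\gamma)(1+a/\gamma^3)^T=2^{\poly(1/\gamma)}.
\]
The same recurrence bounds the number of boxes. Each box costs one range query and the listing of one residual set. So the procedure meets the time bound of Lemma~\ref{solve}.

\begin{lemma}\label{kernel}
For every set $O$ of at most $k$ candidates, some $S\subseteq K_T$ with $|S|\le k$ has $|R(S)|\ge|R(O)|-6\gamma\tau k$.
\end{lemma}

\begin{proof}
For $o\in O$ and $0\le i<T$, let $s_{o,i}$ be the candidate retrieved in round $i$ from a box containing $o$. Let $Q_{o,i}=R(s_{o,i})\setminus U_i$. We have $|R(s_{o,i})|\ge|R(o)|$, and the two sets differ in at most $\gamma\tau$ elements of $U_i$. So for every set $Y'$,
\begin{equation}\label{exchange}
|R(s_{o,i})\setminus Y'|\ge|R(o)\setminus Y'|-\gamma\tau-|Q_{o,i}\cap Y'|.
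\end{equation}

Scan $O$ in any order. Call $o$ an \emph{anchor} if more than $3\gamma\tau$ elements of $R(o)\cap U_0$ lie outside the residual sets of all earlier anchors. Let $O_1$ be the set of anchors and $O_2=O\setminus O_1$. By (P1),
\begin{equation}\label{split}
|R(O)|\le|R(O_1)|+|O_2|(\mu+4\gamma\tau).
\end{equation}

We replace anchors one at a time. Let $P$ be the set of anchors not yet replaced, and $S$ the set of replacements so far. Put $Y=R(O_1\cup S)$, so that $|Y|\le2k\tau$. Call a pair $(o,i)$ with $o\in P$ \emph{blocked} if $|Q_{o,i}\cap Y|>\gamma\tau$. We claim that the candidates of two distinct blocked pairs have residual sets that differ in more than $\gamma\tau$ elements of $Y$.

First take $(o,i)$ and $(o,j)$ with $i<j$. The set $Q_{o,j}\cap Y$ has more than $\gamma\tau$ elements. It lies in $R(s_{o,j})$ and avoids $R(s_{o,i})\subseteq U_j$.

Next take $(o,i)$ and $(o',j)$, where $o'$ was scanned before $o$. The set $Z=(R(o)\cap U_0)\setminus R(o')$ has more than $3\gamma\tau$ elements and lies in $Y\cap U_i\cap U_j$. The set $R(s_{o,i})$ misses at most $\gamma\tau$ elements of $Z$, and $R(s_{o',j})$ contains at most $\gamma\tau$ of them. This proves the claim.

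Apply Lemma~\ref{boxes} with $U=Y$. By the claim, there are at most $a(1+2k)/\gamma^3\le\gamma kT$ blocked pairs. So while $|P|>\gamma k$, some pair $(o,i)$ with $o\in P$ is not blocked. Remove $o$ from $P$ and add $s_{o,i}$ to $S$. By~\eqref{exchange}, applied before the change with $Y'=R((P\setminus\{o\})\cup S)\subseteq Y$, the value $|R(P\cup S)|$ falls by at most $2\gamma\tau$. Once $|P|\le\gamma k$, discard $P$. Now $|S|\le|O_1|$ and
\[
|R(S)|\ge|R(O_1)|-2\gamma\tau|O_1|-\gamma\tau k.
\]
If $\mu>0$, apply (P2) a further $|O_2|$ times, each time with $Y=R(S)$, and add the resulting candidate to $S$. Whether or not $\mu>0$, the total gain is at least $|O_2|(\mu-\gamma\tau)$. By~\eqref{split}, the overall loss is at most $2\gamma\tau|O_1|+5\gamma\tau|O_2|+\gamma\tau k\le6\gamma\tau k$.
\end{proof}

\subsection{Selecting among the Representatives}

Remove from $K_T$ every candidate that is below another one in all three orders. The remaining set $K$ is an antichain and has the same optimum. We need a standard planarity property, whose short proof we include.

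\begin{lemma}\label{planar}
Every antichain $K$ of candidates carries a planar graph in which, for each element $x$, the candidates above $x$ induce a connected subgraph. It can be computed in time $|K|\log^{O(1)}N$.
\end{lemma}

\begin{proof}
Schnyder~\cite{schnyder} proved the following for any three linear orders in which no pair is ordered the same way by all three. Join $c$ and $c'$ whenever every other vertex precedes both of them in at least one order. Then the resulting graph is planar. Equivalently, $c$ and $c'$ are joined if no third vertex is above their coordinatewise minimum $c\wedge c'$.

Suppose the candidates above $x$ induce a disconnected graph. Choose two of them, $c$ and $c'$, in different components and with $c\wedge c'$ maximal. They are not adjacent, so some third vertex $c''$ is above $c\wedge c'$, and hence above $x$. We have $c\wedge c''\ge c\wedge c'$, strictly so in an order where $c'$ precedes $c$. The same holds with $c$ and $c'$ exchanged. But $c''$ is in a different component from $c$ or from $c'$, which contradicts maximality.

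Finally, of any two vertices one, say $c'$, follows the other, $c$, in exactly two orders. They are adjacent exactly when $c'$ is last in the third order among the vertices that follow $c$ in those two. So $3|K|$ range queries find all edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{solve}]
In a planar graph with $s$ vertices, one can find in time $O(s\log s)$ a set of $O(s/\sqrt b)$ vertices whose removal leaves components with at most $b$ vertices~\cite{lt}. Apply this to the graph on $K$, with $b=O(\Gamma^2/\gamma^2)$ large enough that the removed set $Z$ has $|Z|\le\gamma k$. Disregard $Z$ and all elements of $R(Z)$. This lowers the optimum by at most $\gamma\tau k$. By Lemma~\ref{planar}, each remaining element is covered from at most one component. So coverage is additive over components.

Chaplick et al.~\cite[Theorem~3 and its proof]{chaplick} consider classes of coverage instances that are closed under removing sets and elements. Suppose any two disjoint solutions $F,F'$ carry a planar graph in which every element covered by both lies in both ends of some edge between $F$ and $F'$. They show that local search with swaps of size $\poly(1/\gamma)$ then has ratio $1-\gamma$. Lemma~\ref{planar}, applied to $F\cup F'$, supplies this graph.

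Run this local search on each component $i$, for each budget $j$ up to the size of the component, and let $v_i(j)$ be the value found. A run makes at most $b\tau$ improvements, each in time $b^{\poly(1/\gamma)}\tau$. So a component takes time $2^{\poly(1/\gamma)}\tau^2$. Each $v_i(j)$ is within $\gamma\tau j$ of optimal, which loses at most $\gamma\tau k$ in total.

It remains to maximize $\sum_iv_i(j_i)$ subject to $\sum_ij_i\le k$. If $k<b/\gamma$, dynamic programming does this exactly in time $O(k|K|)=2^{\poly(1/\gamma)}k$. Otherwise, form the upper concave envelope of each $v_i$. Take the edges of positive slope in order of decreasing slope, and stop at the first that does not fit the budget. This assigns each component a vertex of its envelope. Adding a fraction of the next edge, if there is one, solves the fractional relaxation. That edge is worth at most $b\tau\le\gamma\tau k$.

Together with Lemma~\ref{kernel}, the total loss is at most $9\gamma\tau k$.
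\end{proof}

\subsection{Analysis of the Tester}

\stitle{Quality Guarantee.}

\begin{lemma}\label{three}
If a step ends without acceptance, then $g(O)<(1-\delta)\hW$ for all $O$ with $|O|\le k$. If~\eqref{sample} holds, the procedure is a $(1-5\delta)$-tester.
\end{lemma}

\begin{proof}
Let $g_0$ and $r_0$ be the values of $g(A)$ and $\max_{|O|\le k}|R(O)|$ at the last run of stage (3). That run did not accept, so
\[
g_0+r_0<(1-2\delta)\hW+9\gamma\tau k.
\]
Since then at most $\gamma k$ points have arrived, and $g(A)\le g_0+\gamma\tau k$.

Let $|O|\le k$. Its newly arrived members cover at most $\gamma\tau k$ residual elements. The newly arrived elements in $R(O)$ also number at most $\gamma\tau k$: there are at most $\gamma k$, and none if $\tau=0$. Every other element of $R(O)$ was residual at the last run and lies below a member of $O$ that was present then. There are at most $r_0$ of these. Hence
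\begin{align*}
g(O)&\le g(A)+|R(O)|\le g_0+r_0+3\gamma\tau k\\
&<(1-2\delta)\hW+12\gamma\tau k\le(1-\delta)\hW .
\end{align*}
Under~\eqref{sample}, $\DS(O)\ge W$ would imply $g(O)\ge(1-\delta)\hW$. This proves (T2).

Each addition in stage (1) gains more than $\hW/(\delta k)$. So while $g(A)<\hW$, there have been fewer than $\delta k$ of them. Counting guards, $|A|<2\delta k$ in stage (3), and $|A|<2\delta k+1$ upon acceptance in stage (1). Thus every accepted set $S'$ has at most $k$ members. Trimming retains at least a $1-2\delta$ fraction, so $g(S')\ge(1-4\delta)\hW$. By~\eqref{sample}, $\DS(S')\ge(1-5\delta)W$, which is (T1).
\end{proof}

\eetitle{Adaptive generators}. All testers use independent random bits, drawn afresh whenever $N$ doubles. Consider one tester, and fix all other randomness, including that of the generator. The tester affects no answer until it accepts. Until then it reads a prefix of one fixed stream, namely the stream that would be generated if it never accepted. So the probability bound for~\eqref{sample} applies. After acceptance, the dominance power of its set cannot fall. There are at most $N^2$ testers for each $N=2,4,8,\dots$, so the total failure probability is at most $\sum_N\eta/(8N)<\eta$.

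\stitle{Time Cost.} Lemma~\ref{tracker} applies to the main tracker with $F=\hW$, and $F/h\le\tau+1$. A pool has at most $(2/\gamma+1)k$ members. By the first claim of Lemma~\ref{three}, Lemma~\ref{tracker} applies to it with $F=(2/\gamma+1)\hW$, and $F/h=O(\tau/\gamma)$. So all trackers and priority changes take time $N(\tau+1)\gamma^{-2}\log^{O(1)}N$.

If $\tau=0$, each test in stage (3) takes constant time. Otherwise the stage runs at most $N/(\gamma k)+\hW/(\gamma\tau k)\le2N/(\gamma k)$ times, because $\hW\le k\tau$ and $k\le N$. The factor $k$ in Lemma~\ref{solve} therefore cancels. The tester takes total time $2^{\poly(1/\delta)}N\log^{O(1)}(N/\eta)$, for every outcome of the sampling.

Lemmas~\ref{reduction} and~\ref{three}, with $\delta$ divided by $7$, now prove Theorem~\ref{main}(2).

\section{Conclusion}

Skyline explanations can be maintained in polylogarithmic amortized time with ratio $1-1/e-\delta$ for any fixed number of measures, and $1-\delta$ for three. The $\epsilon$-Pareto condition costs a factor $1-m_\epsilon/k$, which is necessary up to a constant in $m_\epsilon$. For $k<m_\epsilon$ we guarantee dominance power only. As in~\cite{qiu}, all guarantees are relative to the verified subgraphs. The results are theoretical: we have not optimized the polylogarithmic factors or the dependence on $\delta$, and we report no experiments.

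\end{document}
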